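# Between Condorcet and Borda: Weakly Strategy-Proof Voting on Rich Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuum of voters and any finite number of alternatives. A domain of strict rankings is *rich* if every alternative is sometimes ranked first, and every member of every triple is sometimes ranked between the other two. On rich domains we classify, apart from ties, the anonymous voting rules that small coalitions cannot manipulate and that let each alternative win at some profile of full support. Such a rule exists exactly when the domain is single-peaked for a directed distance coming from a periodic lattice with a submodular height. The rules are exactly those that minimize the total distance from the voters' peaks, for a distance of this kind. Majority rule on a tree and the Borda count on a cycle are special cases. With four alternatives the family already contains a neutral rule that is neither.

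## Introduction

Majority rule cannot be manipulated when preferences are single-peaked. The Borda count cannot be manipulated when preferences are the rotations of a single ranking. We will see that these facts are two instances of one construction, and that on rich domains three axioms force this construction.

Let $X$ be a fixed set of $m\ge2$ alternatives. A **domain** $U$ is a set of strict rankings of $X$, and voters may report only rankings in $U$. We write $x\succ_R y$ if the ranking $R$ places $x$ above $y$. The first alternative of $R$ is its **peak**.

Voters form a continuum. A **profile** $u=(u_R)_{R\in U}$ lists the proportion of voters with each ranking, so profiles form a simplex $\Delta$. A profile is **interior** if every $u_R>0$. We write $u(S)=\sum_{R\in S}u_R$ and $|u-v|=\sum_R\max(u_R-v_R,0)$. The latter is the size of the smallest coalition that can turn $u$ into $v$.

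A **voting rule** $F$ selects an alternative $F(u)$ at each profile in some dense subset of $\Delta$, whose members we call **generic**. No other regularity is assumed. We use the following axioms.

**Anonymity** (denoted A) - The outcome depends only on the proportions $u_R$. Our notation builds this in.

**Pareto** (denoted P) - If every ranking of positive weight places $y$ above $x$, then $x$ is not selected.

**Neutrality** (denoted N) - If a permutation $\sigma$ of $X$ carries a generic profile $u$ to a profile $\sigma u$ on $U$, then $\sigma u$ is generic and $F(\sigma u)=\sigma F(u)$.

**Non-Imposition** (denoted NI) - Each alternative is selected at some generic interior profile. This excludes rules such as "$y$ wins only if everyone ranks it first."

**Strategy-Proofness** (denoted SP) - There are no generic profiles $u\ne v$ such that $F(v)\succ_R F(u)$ for every $R$ with $u_R>v_R$. In other words, no coalition can make all of its members better off by misreporting.

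**Weak Strategy-Proofness** (denoted WSP) - For some $\varepsilon>0$, there are no such profiles with $|u-v|<\varepsilon$.

A domain is **rich** if it satisfies two conditions:

- **(Top)** Each alternative is the peak of some ranking in $U$.
- **(Mid)** For any three distinct alternatives $x,y,z$, some ranking in $U$ places $x$ between $y$ and $z$.

Our starting point is the following result.

***Theorem (Dasgupta and Maskin 2019 with SP; Carlstein 2020 with WSP).*** *Let $m=3$ and let $U$ satisfy (Mid). A rule satisfying P, A, N, and WSP on $U$ is majority rule or the Borda count.*

Why do exactly these two rules appear, and what takes their place when there are more alternatives? To answer this, we measure distances between alternatives, and we allow the distance from $x$ to $y$ to differ from the distance back. Consider a function $d:X\times X\to[0,\infty)$ such that, for all $x,y,z$:

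- **(D1)** $d(x,y)=0$ exactly when $x=y$, and $d(x,z)\le d(x,y)+d(y,z)$.
- **(D2)** $d(x,y)+d(y,z)+d(z,x)$ is an integer.

Fix $x_0\in X$, and define a partially ordered set by

$$L=\{(x,t)\in X\times\mathbb R: t-d(x_0,x)\in\mathbb Z\},\qquad (x,s)\le(y,t)\iff t-s\ge d(x,y).$$

We say that $(x,t)$ lies **over** $x$ and has **height** $h(x,t)=t$. Changing $x_0$ only shifts all heights by a constant. We call $d$ a **lattice distance** if it also satisfies:

- **(D3)** $L$ is a lattice, and $h(a\vee b)+h(a\wedge b)\le h(a)+h(b)$ for all $a,b\in L$.

A ranking with peak $p$ is **single-peaked for $d$** if it places $x$ above $y$ whenever $x\neq y$ and $d(p,y)=d(p,x)+d(x,y)$. The set of all such rankings is always rich (see **5.I**).

**Lattice Median Rule** (denoted $F^d$) - Let $\bar u_p$ be the proportion of voters with peak $p$. Select the alternative $x$ that minimizes

$$C_x(u)=\sum_{p\in X}\bar u_p\,d(p,x).$$

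A **tie** is a profile with more than one minimizer. All other profiles are generic for $F^d$.

Here are three examples.

**Trees.** Let $X$ be the vertex set of a tree, and give each edge length $\frac12$ in both directions. Then single-peakedness has its usual meaning (Black 1948; Demange 1982), and $F^d$ is majority rule. Property (D3) follows from **Steps 2–4** applied to majority rule.

**Cycles.** Place the alternatives on a one-way circle with steps of length $\frac1m$. Then $L$ is a chain, the single-peaked rankings are the $m$ rotations, and $F^d$ is the Borda count.

**Public projects.** Let $X$ consist of all subsets of a finite set of projects. Let $\operatorname{cost}:X\to[0,1)$ be strictly increasing and submodular. Put $d(p,x)=\operatorname{cost}(x)-\operatorname{cost}(p)$ if $p\subseteq x$, and add $1$ to this number otherwise. Then $L$ is an infinite stack of copies of the lattice of subsets, so (D3) holds. A single-peaked voter with peak $p$ ranks the sets containing $p$ above all others. Within each of these two groups, she prefers a set to its proper supersets. The rule $F^d$ maximizes the proportion of voters whose needs are met, minus the cost.

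We can now state the main result.

***Theorem.*** *Let $U$ be a rich domain on any finite number of alternatives.*

*(i) If every ranking in $U$ is single-peaked for a lattice distance $d$, then $F^d$ satisfies P, A, NI, and SP. Its ties can be broken so that these axioms hold on all profiles.*

*(ii) If $F$ satisfies A, NI, and WSP on $U$, then there is a lattice distance $d$ such that every ranking in $U$ is single-peaked for $d$, and $F(u)=F^d(u)$ at every generic profile $u$ that is not a tie of $F^d$.*

So the theorem identifies both the domains and the rules. It also shows that on a rich domain, apart from ties, a rule satisfying A, NI, and WSP depends only on peaks, satisfies P, and resists coalitions of every size. Without (Mid), the last conclusion fails for four alternatives (see **5.V**).

Condorcet and Borda reappear under two opposite assumptions. Say that $U$ is **cyclic** on a set of alternatives if its restriction to that set consists exactly of the rotations of one ranking.

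***Corollary 1.*** *Let $U$ be rich, and let $F$ satisfy A, NI, and WSP.*

*(a) If $U$ is cyclic on no triple, then $U$ is single-peaked on a tree. Apart from ties, $F$ selects the alternative that defeats its neighbors in the tree, with a fixed quota for each edge.*

*(b) If the permutations of $X$ that preserve $U$ act transitively on $X$, and $F$ satisfies N, then $U$ is cyclic on $X$. Apart from ties, $F$ is the Borda count.*

Other rules lie between these cases. In **5.IV** we give a rule on a rich domain with four alternatives that satisfies P, A, N, and SP, and is neither majority rule nor the Borda count.

The description of the domains also holds for large finite electorates.

***Corollary 2.*** *A rich domain $U$ is single-peaked for some lattice distance if and only if there is an $\varepsilon>0$ with the following property. For infinitely many $n$, some anonymous rule $U^n\to X$ selects $x$ whenever more than $(1-\varepsilon)n$ voters rank $x$ first, and cannot be manipulated by any coalition of fewer than $\varepsilon n$ voters.*

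Several earlier results are close to ours. Moulin (1980) classified strategy-proof rules on the single-peaked domain. Barbie, Puppe, and Tasnádi (2006) studied the domains on which the Borda count is strategy-proof, including the cyclic ones. Dasgupta and Maskin (2020) characterize majority rule for any number of alternatives, also with small coalitions, but they assume independence of irrelevant alternatives. Nehring and Puppe (2007) classify strategy-proof rules on generalized single-peaked domains, where the geometry is given in advance.

Whether some form of single-peakedness is *necessary* for good strategy-proof rules is an old question (Barberà 2011). Chatterji, Sanver, and Sen (2013), Chatterji and Massó (2018), and Chatterji and Zeng (2022) derive forms of it under other richness conditions, for rules assumed to depend only on peaks. They use individual strategy-proofness in a fixed electorate, so their results and ours do not contain one another.

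The nearest relative of part (i) that we know is the theorem of Brandt, Greger, Segal-Halevi, and Suksompong (2024) that the Nash product rule divides a budget in a group strategy-proof way under Leontief utilities. In logarithmic coordinates, their rule is a continuous analogue of $F^d$ with height $\log\sum_j e^{a_j}$.

The proof of the theorem has four steps. **Step 1** proves part (i) by a lattice comparison in the style of Topkis (1978). **Step 2** shows that WSP makes the winning regions polyhedral, and that they meet in codimension two only through Condorcet cycles. **Step 3** builds the distance, using the classical method of lifting a polyhedral subdivision to a piecewise linear function (see Aurenhammer 1987). **Step 4** produces the lattice, using the link between convexity and submodularity developed by Lovász (1983) and Murota (2003). **Step 5** then proves the corollaries and checks the examples.

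Throughout, $S_{xy}$ is the set of rankings in $U$ that place $x$ above $y$. For each $x$ we fix a ranking $R_x\in U$ with peak $x$. We write $e_R$ for the profile at which everyone has ranking $R$.

## Step 1

We first show that lattice median rules satisfy the axioms.

**1.I** We introduce coordinates on $L$, using only (D1) and (D2). For $a=(x,t)\in L$ and $p\in X$, put

$$\kappa_p(a)=t-d(p,x).$$

This is the greatest height of an element over $p$ that is at most $a$. The vector $\kappa(a)$ belongs to

$$\Lambda=\{r\in\mathbb R^X: r_p-d(x_0,p)\in\mathbb Z\text{ for all }p\},$$

which is a translate of $\mathbb Z^X$. We have

$$a\le b\iff\kappa(a)\le\kappa(b).\tag{1}$$

The forward implication is the triangle inequality. For the converse, use the coordinate of the alternative that $a$ lies over. Note also that $a<b$ implies $h(a)<h(b)$. Finally, for any $a$ over $x$,

$$C_x(u)=h(a)-\bar u\cdot\kappa(a).\tag{2}$$

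**1.II** Now assume (D3). The description of $\kappa_p$ as a greatest height gives

$$\kappa(a\wedge b)=\min(\kappa(a),\kappa(b)),\qquad \kappa(a\vee b)\ge\max(\kappa(a),\kappa(b)).$$

Fix $x\ne y$, and let $I=\{p: d(p,y)=d(p,x)+d(x,y)\}$. Then $x\in I$ and $y\notin I$. By single-peakedness, every voter with peak in $I$ prefers $x$ to $y$.

Choose $a=(x,s)\in L$ and $b=(y,\,s+d(x,y)-1)$. The integer

$$\kappa_p(b)-\kappa_p(a)=d(p,x)+d(x,y)-d(p,y)-1$$

equals $-1$ for $p\in I$ and is nonnegative otherwise. Hence

$$\kappa(a)-\kappa(a\wedge b)=\mathbf 1_I,\qquad \kappa(a\vee b)-\kappa(b)\ge\mathbf 1_I.$$

Suppose that $x$ is a minimizer at $u$ and $y$ is a minimizer at $v$. Use (2) to compare $a$ with $a\wedge b$ at $u$, and $b$ with $a\vee b$ at $v$. Together with (D3), this gives

$$\bar v(I)\le h(a\vee b)-h(b)\le h(a)-h(a\wedge b)\le\bar u(I).\tag{3}$$

Since $\mathbf 1_I$ is not constant, $a\wedge b$ does not lie over $x$. So the last inequality is strict if $x$ is the only minimizer at $u$.

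**1.III** We check the axioms. At $e_{R_x}$, and at all nearby profiles, $x$ is the only minimizer. This gives NI. It also shows that the linear functions $C_x$ are distinct, so the generic profiles are dense.

If $x$ is any minimizer at $u$, the last inequality of (3) gives $\bar u(I)>0$. So some voters prefer $x$ to $y$, which proves P.

If $u$ and $v$ are generic, with $F^d(u)=x$ and $F^d(v)=y$, then $\bar v(I)<\bar u(I)$. So some ranking $R$ with peak in $I$ has $u_R>v_R$. This ranking prefers $x$ to $y$, which proves SP.

**1.IV** To break ties, fix a profile $u^*$ at which the numbers $C_x(u^*)$ are distinct, and favor the smallest of them. The outcome at $u$ is then the only minimizer at $(1-\delta)u+\delta u^*$, for all small $\delta>0$. A manipulation from $u$ to $v$ would give a manipulation between the two perturbed profiles, which **1.III** excludes. This concludes **Step 1** and proves part (i).

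## Step 2

Now let $F$ satisfy A, NI, and WSP on a rich domain. Let $\Delta^\circ$ be the set of interior profiles. Let $W_x$ be the closure in $\Delta^\circ$ of the set of generic interior profiles at which $F$ selects $x$. We call $x$ a **winner** at $u$ if $u\in W_x$.

The sets $W_x$ are nonempty and closed in $\Delta^\circ$, and they cover $\Delta^\circ$. They also have the following property.

**(★)** If $x\ne y$, $u\in W_x$, $v\in W_y$, and $|u-v|<\varepsilon$, then $u_R\ge v_R$ for some $R\in S_{xy}$.

Indeed, suppose that $u_R<v_R$ for all $R\in S_{xy}$. These inequalities persist at nearby generic profiles with outcomes $x$ and $y$. Only rankings that prefer $y$ lose weight between those profiles, which contradicts WSP.

Until **4.IV**, we use nothing about $F$ except these properties of the sets $W_x$.

Write $u\to_R v$ if $v_Q<u_Q$ for every $Q\ne R$. Then we have:

**(M)** If $u\to_R v$, then $R$ ranks each winner at $v$ at least as high as each winner at $u$.

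For nearby profiles this follows from (★). In general, cut the segment from $u$ to $v$ into short pieces and choose a winner at each division point, as in Carlstein (2020). In particular, if $R$ has peak $x$, $u\in W_x$, and $u\to_R v$, then $x$ is the only winner at $v$.

**2.I** We show that the sets $W_x$ are locally convex polyhedra.

Fix an interior profile $o$, with set of winners $Y$. For small $\delta>0$, put $b_Q=o_Q-\delta>0$ and

$$\Sigma=\{u\in\Delta: u_Q>b_Q\text{ for all }Q\}.$$

Choose $\delta$ so that $\Sigma$ has diameter less than $\varepsilon$ and only members of $Y$ win in $\Sigma$. Fix $x\in Y$, and put $q_z=\inf\{u(S_{xz}):u\in W_x\cap\Sigma\}$. We claim that

$$W_x\cap\Sigma=\{u\in\Sigma: u(S_{xz})\ge q_z\text{ for all }z\in Y\setminus\{x\}\}.\tag{4}$$

One inclusion is immediate. Suppose that $u$ belongs to the right side but not to $W_x$. Write $R=R_x$ and $D=\{v\in\Sigma:u\to_R v\}$. The open set $D$ has $u$ in its closure, so $D\setminus W_x$ is open and nonempty.

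The interiors of the sets in a finite closed cover have dense union. So there is some $z\ne x$ such that the interior of $W_z$ meets $D$. Choose the one that $R$ ranks highest, and choose $v\in D$ in the interior of $W_z$. Since $S_{zx}$ is nonempty and does not contain $R$,

$$v(S_{xz})>u(S_{xz})\ge q_z.$$

Let $T=S_{xz}\setminus\{R\}$. For small $\eta>0$, obtain $v^\eta\in D$ from $v$ by lowering the weight of each $Q\in T$ to $b_Q+\eta$, and giving the removed weight to $R$.

We show that $z$ is a winner at $v^\eta$. Choose $w$ such that $v^\eta$ is in the closure of the interior of $W_w$. Choose $v^+,v^-\in W_z\cap\Sigma$ with $v^+\to_R v\to_R v^-$.

- Since $v^+\to_R v^\eta$, (M) shows that $R$ ranks $w$ at least as high as $z$.
- Since $v^-_Q<v^\eta_Q$ for all $Q\in S_{zx}$, (★) shows that $w\ne x$.

The interior of $W_w$ meets $D$, so our choice of $z$ forces $w=z$.

Now choose $u'\in W_x\cap\Sigma$ with $u'(S_{xz})<v(S_{xz})$. Obtain $u^\eta$ from $u'$ by lowering the weight of each $Q\in T$ to $b_Q+\eta/2$, lowering each weight in $S_{zx}$ by $\eta$, and giving the removed weight to $R$. For small $\eta$, (M) gives $u^\eta\in W_x\cap\Sigma$. We have $u^\eta_Q<v^\eta_Q$ for $Q\in T$, and

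$$\lim_{\eta\to0}\,(v^\eta_R-u^\eta_R)=v(S_{xz})-u'(S_{xz})>0.$$

So for small $\eta$ we have $u^\eta_Q<v^\eta_Q$ for every $Q\in S_{xz}$. This contradicts (★) and proves (4).

**2.II** Let $V=\{g\in\mathbb R^U:\sum_R g_R=0\}$. By (4), for each $x\in Y$, the set $W_x$ agrees near $o$ with $o+K_x$, where $K_x$ is a convex polyhedral cone in $V$. These cones cover $V$. By (M), the interior of $K_x$ contains $e_{R_x}-o$. Also by (M), every point of $W_x$ is a limit of profiles at which $x$ is the only winner. So the cones have disjoint interiors.

Let $V_0$ be the largest linear subspace contained in all of these cones. We call $\dim(V/V_0)$ the **rank** of $o$. Any compact subset of $\Delta^\circ$ is covered by finitely many sets $\Sigma$. Within such a subset, (4) therefore places the profiles of rank at least $k$ in finitely many affine subspaces of codimension $k$.

A profile of rank $0$ has one winner. A profile has rank $1$ exactly when it has two winners $x$ and $y$. In that case we call $x$ and $y$ **neighbors**, and (4) shows that near $o$,

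$$W_x=\{u: u(S_{xy})\ge o(S_{xy})\}.\tag{5}$$

**2.III** We claim that a profile $o$ of rank $2$ has exactly three winners, and that $U$ is cyclic on them.

In the plane $V/V_0$, the cones are $k\ge3$ convex sectors. By (5), the ray between consecutive sectors $x$ and $y$ lies on the line $g(S_{xy})=0$, and $g(S_{xy})\ge0$ on the sector of $x$.

Let $w,x,y$ be any three consecutive sectors, and put $A=S_{xw}$ and $B=S_{xy}$. These are proper subsets of $U$, both contain $R_x$, and they differ by (Mid). So $g(A)$ and $g(B)$ are linearly independent on $V$, and they serve as coordinates on the plane.

In these coordinates, $e_R-o$ is the point

$$\big(\mathbf 1_A(R)-o(A),\ \mathbf 1_B(R)-o(B)\big).$$

This is one of the four corners of a rectangle that surrounds the origin. Each sector contains such a point in its interior, so $k\le4$.

**Case 2.III.1** Suppose that $k=4$.

Then all four corners occur. A function $g(S)$ takes only two values on the vectors $e_R-o$. On the other hand, $\alpha g(A)+\beta g(B)$ takes at least three values on the corners unless $\alpha\beta=0$. So every boundary ray lies on an axis, and the sectors are the four quadrants.

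The positive quadrant belongs to $x$. Let the negative quadrant belong to $z$. The boundary between $w$ and $z$ gives $S_{wz}=B$. So rankings in $A\cap B$ have $x\succ w\succ z$, and rankings outside $A\cup B$ have $z\succ w\succ x$.

Suppose that some $Q\in A\setminus B$ and some $Q'\in B\setminus A$ both prefer $z$ to $x$. The vector $g=2e_{R_z}-e_Q-e_{Q'}$ has $g(A)=g(B)=-1$. Perturb it slightly within $V$ so that all coordinates other than $Q$ and $Q'$ are positive. For small $\tau>0$, the profiles $o\in W_x$ and $o+\tau g\in W_z$ then contradict (★).

So one of the nonempty sets $A\setminus B$ and $B\setminus A$ is contained in $S_{xz}$. The same argument with $2e_{R_x}-e_Q-e_{Q'}$ shows that one of them is contained in $S_{zx}$. It follows that $S_{xz}=A$ or $S_{xz}=B$. Then $x$ is never between $z$ and $w$, or never between $z$ and $y$. This contradicts (Mid), so this case cannot hold.

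**Case 2.III.2** Suppose that $k=3$, with winners $x,y,z$.

The functions $g(S_{xy})$, $g(S_{yz})$, $g(S_{zx})$ on the plane are pairwise independent. So they satisfy a linear relation with nonzero coefficients $\alpha,\beta,\gamma$. On the ray between $x$ and $y$, the first function is zero, the second is positive, and the third is negative. Hence $\beta$ and $\gamma$ have the same sign. By symmetry, we may take all three coefficients positive.

It follows that $\alpha\mathbf 1_{S_{xy}}+\beta\mathbf 1_{S_{yz}}+\gamma\mathbf 1_{S_{zx}}$ is constant on $U$. Its values on the six orders of the triple are:

$$\begin{array}{ccc|ccc} xyz&yzx&zxy&xzy&yxz&zyx\\ \hline \alpha+\beta&\beta+\gamma&\gamma+\alpha&\alpha&\beta&\gamma\end{array}$$

Suppose that orders from both halves occur. After rotating the names, $xyz$ occurs. Then the order from the right half must be $zyx$, and $\gamma=\alpha+\beta$. But now neither $yzx$ nor $yxz$ can occur, contrary to (Top).

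So only one half occurs, and by (Top) all three of its orders do. Thus $U$ is cyclic on the triple, and

$$\mathbf 1_{S_{xy}}+\mathbf 1_{S_{yz}}+\mathbf 1_{S_{zx}}\ \text{ is constant on }U.\tag{6}$$

This concludes **Step 2**.

## Step 3

We now assemble these local descriptions into a distance.

**3.I** We construct affine functions $C_x$ on $\Delta$ such that, whenever $x$ and $y$ are the only winners at an interior profile $o$,

$$C_y(u)-C_x(u)=u(S_{xy})-o(S_{xy})\quad\text{for all }u\in\Delta.\tag{7}$$

Call a polygonal path in $\Delta^\circ$ **regular** if its endpoints have rank $0$, and it meets profiles of positive rank only in finitely many transversal crossings at profiles of rank $1$. When the path crosses from $x$ to $y$ at $o$, record the affine function on the right side of (7). The reverse crossing records its negative. By (5), the recorded function is locally constant as $o$ moves along the boundary between $x$ and $y$.

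Around a profile $o$ of rank $2$, the three recorded functions each vanish at $o$, and by (6) their sum is constant. So their sum is zero.

Any closed regular path bounds a polyhedral disc in the convex set $\Delta^\circ$. By **2.II**, a disc in general position misses all profiles of rank at least $3$. It meets the profiles of positive rank in a finite graph whose branch points have rank $2$. The sum recorded around the boundary of the disc is the total of the sums around these branch points, so it is zero.

The set where $x$ is the only winner is open. It is also connected, since by (M) any two of its points can be joined inside it to a common profile near $e_{R_x}$. So we may fix a starting profile of rank $0$, and define $C_x$ as the sum recorded along any regular path from that profile to this set. Then (7) holds.

**3.II** We show that the winners at an interior profile $u$ are exactly the alternatives that minimize $C_x(u)$.

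First suppose that $x$ is the only winner at $u$, and let $y\ne x$. Choose a regular segment from $u$ to a profile where $y$ is the only winner. Let $x=z_0,z_1,\dots,z_n=y$ be the successive winners along it. By (5) and (7), the affine function $C_{z_{i+1}}-C_{z_i}$ passes from positive to negative at the corresponding crossing. So it is positive at $u$. Summing gives $C_y(u)>C_x(u)$.

By taking limits, every winner at every interior profile is a minimizer.

Conversely, let $x$ be a minimizer at $u$. Join $u$ to a profile where $x$ is the only winner. At all points of this segment other than $u$, the alternative $x$ is the only minimizer, and hence the only winner. Since $W_x$ is closed, $u\in W_x$.

**3.III** Write $C_x(u)=\sum_R u_Rc_R(x)$. By subtracting a common linear function, we may assume that $c_R(p)=0$ whenever $p$ is the peak of $R$.

For neighbors $x$ and $y$, put $\ell(x,y)=o(S_{yx})\in(0,1)$, with $o$ as in (7). That equation shows that $\ell(x,y)$ does not depend on $o$, and that

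$$c_R(y)-c_R(x)=\begin{cases}\ell(x,y)&\text{if }x\succ_R y,\\ \ell(x,y)-1&\text{if }y\succ_R x.\end{cases}\tag{8}$$

The segments in **3.II** show that the graph of neighbors is connected. Let $d(x,y)$ be the length of a shortest path from $x$ to $y$ in this graph, with step lengths $\ell$. Then (D1) holds. By (8), every closed path has integer length, so (D2) holds.

Let $R$ have peak $p$. We claim that $c_R(y)=d(p,y)$ for all $y$. By (8), every path from $p$ to $y$ has length at least $c_R(y)$. To find a path of exactly this length, take a regular segment from $u$ to $v$, where $y$ is the only winner at $v$, and $u$ is so close to $e_R$ that $v\to_R u$ and $p$ is the only winner at $u$. By (M), the successive winners descend in the ranking $R$. By (8), they form a path of length $c_R(y)$.

Therefore $C_x(u)=\sum_p\bar u_p\,d(p,x)$, as in the definition of $F^d$.

**3.IV** Suppose that $R$ has peak $p$, that $x\ne y$, and that $d(p,y)=d(p,x)+d(x,y)$. Then $c_R(y)-c_R(x)=d(x,y)$. So every step of a shortest path from $x$ to $y$ falls under the first line of (8), and $x\succ_R y$. Thus every ranking in $U$ is single-peaked for $d$.

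Taking $R=R_x$ in (8) shows that $d(x,y)=\ell(x,y)$ for neighbors. So for neighbors $x,y$ and a ranking $R$ with peak $p$,

$$d(x,y)+d(y,x)=1,\qquad y\succ_R x\iff d(p,x)=d(p,y)+d(y,x).\tag{9}$$

This concludes **Step 3**.

## Step 4

It remains to prove (D3). We use the set $L$ built from $d$, with the coordinates from **1.I**.

**4.I** Let $Y$ be the set of winners at an interior profile $o$. We show that the elements of $L$ over $Y$ form a chain.

Regard the $C_y$, for $y\in Y$, as linear functions on $V$, and let $\Pi$ be their convex hull. By **3.II**, the cones $K_y$ are the inner normal cones of $\Pi$ at these points. The cones have nonempty, disjoint interiors, so the $C_y$ are distinct vertices.

Each face of $\Pi$ gives the set of winners at some profile near $o$, and the rank of that profile is the dimension of the face. So edges of $\Pi$ join neighbors, and by **2.III** every two-dimensional face is a triangle.

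By (7), an edge from $x$ to $y$ has direction $g\mapsto-g(S_{yx})$. We claim that the functions $g(S_{yx})$, as $y$ ranges over the neighbors of $x$, are linearly independent. Evaluate them at the vectors $e_{R_z}-e_{R_x}$, where $z$ also ranges over the neighbors of $x$. The entry for $(y,z)$ is $1$ if $R_z$ prefers $y$ to $x$, and $0$ otherwise. The diagonal entries are $1$. By (9), an off-diagonal entry can be $1$ only if $d(z,x)>d(y,x)$. So the matrix is triangular when the neighbors are ordered by their distance to $x$, which proves the claim.

Thus $\Pi$ is a simple polytope, and any two edges at a vertex lie in a common two-dimensional face. That face is a triangle, so the other endpoints of the two edges are adjacent. Since the graph of $\Pi$ is connected, it is complete.

Any two distinct members $x,y$ of $Y$ therefore satisfy $d(x,y)+d(y,x)=1$. For $(x,s),(y,t)\in L$, the number $t-s-d(x,y)$ is an integer. If it is nonnegative, then $(x,s)\le(y,t)$. Otherwise $s-t\ge d(y,x)$, and $(y,t)\le(x,s)$. So we have a chain.

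**4.II** For $r\in\Lambda$, define

$$H(r)=\min\{h(a):a\in L,\ \kappa(a)\ge r\}.$$

Then $H$ is nondecreasing, and $H(\kappa(a))=h(a)$ by (1). We claim that for distinct $p,p'\in X$,

$$H(r)+H(r+\mathbf 1_p+\mathbf 1_{p'})\le H(r+\mathbf 1_p)+H(r+\mathbf 1_{p'}).\tag{10}$$

For a probability vector $\pi$ on $X$, put $\varphi(\pi)=\min_x\sum_z\pi_z\,d(z,x)$. By (2),

$$\pi\cdot r'+\varphi(\pi)\le H(r')\quad\text{for every }r'\in\Lambda.\tag{11}$$

Let $\rho=r+\frac12(\mathbf 1_p+\mathbf 1_{p'})$, and fix $\delta>0$. Choose a strictly positive probability vector $\pi$ that maximizes the concave function

$$\pi\cdot\rho+\varphi(\pi)+\delta\sum_z\log\pi_z.$$

Let $Y$ be the set of alternatives attaining the minimum in $\varphi(\pi)$. The first-order condition gives a probability vector $\lambda$ on $Y$ and a number $t$ such that

$$\rho_z+\frac{\delta}{\pi_z}+\sum_{y\in Y}\lambda_y\,d(z,y)=t\quad\text{for all }z\in X.\tag{12}$$

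Average (12) with weights $\pi$, and apply (11) to $r+\mathbf 1_p$ and $r+\mathbf 1_{p'}$. This gives

$$t=\pi\cdot\rho+\varphi(\pi)+m\delta\le\tfrac12H(r+\mathbf 1_p)+\tfrac12H(r+\mathbf 1_{p'})+m\delta.\tag{13}$$

By (Top), $\pi$ is the distribution of peaks at some interior profile. By **3.II** and **4.I**, the elements over $Y$ form a chain. Cut the real line into consecutive half-open intervals, one for each element of this chain, giving length $\lambda_y$ to each element over $y$. Let $a(s)$ be the element whose interval contains $s$.

Then $a(s)$ is nondecreasing in $s$. Also, $a(s+1)$ lies over the same alternative as $a(s)$, one unit higher. The average of $h(a(s))$ over a unit interval therefore takes every real value as the interval slides. So, after translating the intervals, we may assume that

$$\int_0^1h(a(s))\,ds=t.$$

By (12), for each $z$,

$$\int_0^1\kappa_z(a(s))\,ds=t-\sum_y\lambda_y\,d(z,y)\ge\rho_z.$$

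Fix $s\in(0,1)$. The integrand is at most $\kappa_z(a(s))$ on $[0,s]$, and at most $\kappa_z(a(s))+1$ on $[s,1]$. Hence $\kappa_z(a(s))\ge\rho_z-(1-s)$.

The coordinates of $\kappa(a(s))-r$ are integers. So $\kappa(a(s))\ge r$ for $0<s<1$, and $\kappa(a(s))\ge r+\mathbf 1_p+\mathbf 1_{p'}$ for $\frac12<s<1$. Integrating the heights gives

$$t\ge\tfrac12H(r)+\tfrac12H(r+\mathbf 1_p+\mathbf 1_{p'}).$$

Combining this with (13) and letting $\delta\to0$ proves (10).

Now take any $r,r'\in\Lambda$. Starting from $\min(r,r')$, we reach $r$ and $r'$ by unit steps in disjoint sets of coordinates. Summing (10) over the grid formed by these two sequences of steps gives

$$H(\min(r,r'))+H(\max(r,r'))\le H(r)+H(r').\tag{14}$$

**4.III** Fix $r\in\Lambda$, and choose $c\in L$ with $\kappa(c)\ge r$ and $h(c)=H(r)$. We show that $c$ is the least element with $\kappa(c)\ge r$.

Suppose that $\kappa(b)\ge r$. Then $H(\min(\kappa(b),\kappa(c)))\ge h(c)$, so (14) gives $H(\max(\kappa(b),\kappa(c)))\le h(b)$. Thus some common upper bound of $b$ and $c$ has height at most $h(b)$. It must be $b$ itself, so $c\le b$.

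Denote this least element by $c(r)$. By (1), $c(\max(\kappa(a),\kappa(b)))$ is the least upper bound of $a$ and $b$. The element $c(\min(\kappa(a),\kappa(b)))$ is at most $a$ and at most $b$. So its coordinates are exactly $\min(\kappa(a),\kappa(b))$, and it is their greatest lower bound.

Thus $L$ is a lattice. Inequality (14), with $r=\kappa(a)$ and $r'=\kappa(b)$, is the inequality in (D3).

**4.IV** By **3.II**, $F$ selects a minimizer at every generic interior profile. Finally, let $u$ be any generic profile with only one minimizer $y$, and suppose that $F(u)=x\ne y$.

By **1.III**, some ranking $R$ with $u_R>0$ prefers $y$ to $x$. Choose a generic profile $v$ very close to $u$ with $v_Q>u_Q$ for all $Q\ne R$. Then $v$ is interior and $y$ is its only minimizer, so $F(v)=y$. This contradicts WSP.

This concludes **Step 4** and the proof of the theorem. ∎

## Step 5

**5.I** *The set of all rankings that are single-peaked for $d$ is rich.*

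For fixed $p$, the relation $d(p,y)=d(p,x)+d(x,y)$ between $x$ and $y$ is a partial order with first element $p$. Its linear extensions are the single-peaked rankings with peak $p$. This gives (Top).

Now take distinct $x,y,z$. Some ranking with peak $y$ has $x\succ z$, unless $d(y,x)=d(y,z)+d(z,x)$. Some ranking with peak $z$ has $x\succ y$, unless $d(z,x)=d(z,y)+d(y,x)$. These two equations cannot both hold, which gives (Mid).

**5.II** *Proof of Corollary 1.*

(a) By **2.III**, there are no profiles of rank $2$. So the polytopes in **4.I** have dimension at most one, and no interior profile has three winners.

For neighbors $x$ and $y$, the set $W_x\cap W_y$ is then both open and closed in the convex set $\{u\in\Delta^\circ:u(S_{yx})=d(x,y)\}$, so the two sets are equal. This hyperplane section separates $W_x$ from $W_y$, and no other region meets it. Every region is convex, so removing the edge $xy$ disconnects the graph of neighbors. Hence that graph is a tree, and $U$ is single-peaked on it by **3.IV**.

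Finally, $W_x$ is cut out of $\Delta^\circ$ by its facets. By (5), these give the inequalities $u(S_{yx})\le d(x,y)$ for the neighbors $y$ of $x$. These are the required quotas.

(b) The permutations that preserve $U$ fix the uniform profile $o$. By N, they permute the sets $W_x$. So every alternative is a winner at $o$, and $L$ is a chain by **4.I**.

It follows that $d$ is the distance around a one-way circle of total length $1$. By single-peakedness and (Top), $U$ consists of the $m$ rotations. If $y$ follows $x$ on the circle, then $C_x(o)=C_y(o)$ and (8) give $d(x,y)=o(S_{yx})=1/m$. So $F^d$ is the Borda count. ∎

**5.III** *Proof of Corollary 2.*

If $U$ is single-peaked for a lattice distance, restrict the rule of **1.IV** to profiles of $n$ voters. No coalition can manipulate it. It selects $x$ whenever $\bar u_x$ is close enough to $1$, with a threshold that does not depend on $n$.

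Conversely, suppose that rules with the stated property are given. For each $x$, consider the finite subset of $\Delta$ on which the $n$-voter rule selects $x$. Pass to a subsequence along which each of these sets converges in the Hausdorff metric, and let $W_x$ be the part of the limit in $\Delta^\circ$.

The sets $W_x$ are closed and cover $\Delta^\circ$. Each contains the interior profiles with $\bar u_x>1-\varepsilon$. They satisfy (★), because a violation consists of strict inequalities and would persist for large $n$. The argument from **Step 2** through **4.III** now produces the lattice distance. ∎

**5.IV** *A neutral rule that is neither Condorcet nor Borda.*

Take two public projects, costing $\frac12$ each and $\frac34$ together, with the empty set costing $0$. Write $w$ for the empty set, $x$ and $y$ for the single projects, and $z$ for both. The single-peaked domain is

$$U=\left\{\begin{matrix}w&w&x&y&z&z\\ x&y&z&z&w&w\\ y&x&w&w&x&y\\ z&z&y&x&y&x\end{matrix}\right\}.$$

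It is rich, and $F^d$ satisfies P, A, and SP on it. We check N.

The rule commutes with exchanging $x$ and $y$. Up to this exchange, $U$ has three rankings. For each of them, number the alternatives by their positions, and write out the other five rankings in these numbers:

| Ranking | The other five rankings |
|---|---|
| $wxyz$ | 1324, 2413, 3412, 4123, 4132 |
| $xzwy$ | 3142, 3412, 4231, 2314, 2341 |
| $zwxy$ | 2341, 2431, 3124, 4123, 1243 |

Permutations of $X$ preserve these patterns, and any two rows share exactly one pattern. So a permutation other than the identity and the exchange keeps at most two rankings inside $U$. If it keeps two, their pattern is 3412, or it is 2341 when they are taken in a suitable order.

On a profile made of a pair with pattern 3412, $F^d$ selects the peak of the larger group. On a pair with pattern 2341, it selects the first peak if that ranking has weight above $\frac34$, and the second peak if the weight is below $\frac34$. On a unanimous profile it selects the peak. None of these descriptions uses the names of the alternatives, so N holds.

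Now let $70\%$ of voters report $xzwy$ and $30\%$ report $zwxy$. Majority rule and the Borda count both select $x$, while $F^d$ selects $z$.

**5.V** *Condition (Mid) cannot be dropped.*

Consider the profiles

$$\begin{matrix}u_1&u_2&u_3&u_4\\ \hline w&z&y&x\\ x&y&z&z\\ y&x&w&w\\ z&w&x&y\end{matrix}$$

This domain satisfies (Top). Put $s=u_2+u_3$ and $t=u_2+u_4$, and define a rule as follows.

- If $s<\frac12$, select $w$ when $t<\frac13$ and $x$ when $t>\frac13$.
- If $s>\frac12$, select $y$ when $t<\frac23$ and $z$ when $t>\frac23$.

This rule satisfies A and NI. Note that

$$s=u(S_{yw})=u(S_{yx})=u(S_{zx}),\qquad t=u(S_{xw})=u(S_{zy}).$$

So for every pair other than $\{w,z\}$, changing the outcome from one member to the other requires an increase in the proportion that ranks the new outcome above the old one. Voters who already prefer the new outcome cannot bring this about. A change between $w$ and $z$ moves $t$ by more than $\frac13$. Hence WSP holds with $\varepsilon=\frac13$.

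However, the outcome at $u=(0.3,\,0,\,0.4,\,0.3)$ is $w$. The last two groups both prefer $z$ to $w$, and they obtain $z$ by reporting the second ranking. So this rule satisfies WSP but not SP, and by **Step 1** it is not a lattice median rule for which the domain is single-peaked.
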